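# Limits of multi-step gradients: Tight cold-start bounds for Metropolized Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metropolized Hamiltonian Monte Carlo (HMC) spends $K$ gradients on each proposal, and reduces to the Metropolis-adjusted Langevin algorithm (MALA) when $K=1$. For well-conditioned log-concave targets with a Lipschitz Hessian, Chen, Dwivedi, Wainwright and Yu showed that HMC mixes in $\mathcal L_2$ from a Gaussian centered at the mode using $\widetilde O(d\kappa^{3/4})$ gradients. They asked whether their bounds are tight. We prove that this one is: for condition numbers $32\le\kappa\le d^{2/3}$, the minimax cost over all step sizes and all $K$ is $\widetilde\Theta(d\kappa^{3/4})$. More generally, for each $K\le\sqrt d$, the worst-case cost of mixing in total variation from a cold start is $\widetilde\Theta(\kappa d/K^{1/3})$ with a Lipschitz Hessian and $\widetilde\Theta(\kappa d)$ without one. For unrestricted $K$, we raise the known $\kappa\sqrt d$ barrier to $\kappa d^{2/3}$ and $\kappa d^{4/5}$ respectively. The main hard instance is a Gaussian potential plus a radial staircase whose gradient vanishes at the leapfrog iterates.

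## 1 Introduction

Hamiltonian Monte Carlo samples a density proportional to $e^{-f}$ on $\mathbb R^d$ by simulating a particle in the potential $f$ (Duane et al., 1987; Neal, 2011). The standard implementation takes $K$ leapfrog steps of size $\eta$ and passes the endpoint through a Metropolis filter. In this paper, HMC means that algorithm with both parameters fixed. Each leapfrog step costs a gradient, so one would like to know what the extra steps buy.

Chen et al. (2020) gave the first non-asymptotic answer. They started the chain from the *feasible start*, a Gaussian centered at the mode, and measured error in $\mathcal L_2$. For condition number $\kappa$, MALA then needs $\widetilde O(d\kappa)$ gradients. With a Lipschitz Hessian and $\kappa\le d^{2/3}$, their optimized bound for HMC is $\widetilde O(\max\{d\kappa^{3/4},\,d^{11/12}\kappa\})$. They closed with two questions. Are such bounds tight? Can HMC converge in time sublinear in $d$ from a generic start?

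The exponent $3/4$ comes from adding up the worst-case errors of $K$ leapfrog steps, which looks wasteful. We show that these errors really can add up, for all but a negligible fraction of momenta.

### 1.1 Past work on upper bounds

From a warm start, MALA has minimax cost $\widetilde\Theta(\kappa\sqrt d)$ (Chewi et al., 2021; Wu et al., 2022). HMC costs $\widetilde O(\kappa d^{1/4})$ if the Hessian is Lipschitz in Frobenius norm (Chen, Gatmiry and Jiang, 2023), and Zhang et al. (2026) produce the required warm start with an unadjusted chain. Bou-Rabee (2026) improves the dependence on $\kappa$ by randomizing $K$, also from a warm start.

From a cold start, Lee et al. (2020) proved the $\widetilde O(\kappa d)$ rate for MALA for all $\kappa$. Bou-Rabee and Oberdörster (2024) obtained dimension dependence $d^{3/4}$ for a Metropolized kinetic Langevin chain under a Lipschitz Hessian.

### 1.2 Past work on lower bounds

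The closest work is that of Lee et al. (2021), who proved three relevant results.

- MALA needs $\widetilde\Omega(\kappa d)$ steps from an exponentially warm start.
- For $K$ up to about $d^{0.1}$, and with no assumption on third derivatives, HMC can gain at most a factor of about $K$ over MALA.
- For every $K$, some Gaussian target has relaxation time $\widetilde\Omega(\kappa\sqrt d/K)$.

They left a mixing-time bound for all $K$ open. Their Gaussian example has made $d^{1/2}$ the customary figure for the cold-start cost of HMC; see Zhang et al. (2026, Section 1.2). We borrow their strategy of showing that a large step size creates a region the chain cannot leave, while a small one makes it diffuse slowly. Our non-Gaussian instances are different.

### 1.3 Our contributions

First, we determine the benefit of $K\le\sqrt d$ leapfrog steps up to logarithms (Theorems 1 and 2). It is a factor $K^{1/3}$ under a Lipschitz Hessian, and there is no benefit without that assumption.

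Second, we deduce that $d\kappa^{3/4}$ is the minimax cost in the setting of Chen et al. (2020) (Corollary 3). Their competing term $d^{11/12}\kappa$ can be removed.

Third, we prove mixing-time lower bounds beyond $\kappa\sqrt d$ that hold for every $(K,\eta)$ (Theorem 4).

| Hessian | Leapfrog steps | Start, distance | Lee et al. (2021) | This paper |
|---|---|---|---|---|
| Lipschitz, $\kappa\le d^{2/3}$ | best $K$ | feasible, $\mathcal L_2$ | none | $\Theta(d\kappa^{3/4})$ |
| Lipschitz | given $K\le\sqrt d$ | cold, TV | $\Omega(\kappa\sqrt d)^*$ | $\Theta(\kappa d/K^{1/3})$ |
| Bounded only | given $K\le\sqrt d$ | cold, TV | $\Omega(\kappa d/K)$, small $K$ | $\Theta(\kappa d)$ |
| Lipschitz | any $K$ | cold, TV | $\Omega(\kappa\sqrt d)^*$ | $\Omega(\kappa d^{2/3})$ |
| Bounded only | any $K$ | cold, TV | $\Omega(\kappa\sqrt d)^*$ | $\Omega(\kappa d^{4/5})$ |

*Table 1. Worst-case number of gradients at the best step size, omitting logarithms. Starred entries are $K$ times a bound on the relaxation time.*

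**Organization:** Section 2 gives background and Section 3 states the results. Section 4 proves them, with technical lemmas deferred to the appendices. Section 5 describes what remains open.

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$. A tilde hides powers of $\log d$. For $p\sim\mathcal N(0,I_n)$ and $u\ge0$, we use the standard bounds
$$\mathbb P(|p|\ge\sqrt n+u)\le e^{-u^2/2},\qquad \mathbb P(|p|\le\sqrt n-u)\le e^{-u^2/2}.\tag{1}$$

## 2 Background and problem set-up

### 2.1 Mixing times

Let $\Pi\propto e^{-f}$ be the target and $P$ the transition kernel. The $\mathcal L_2$ distance is $d_2(\mu,\Pi)=\|d\mu/d\Pi-1\|_{L^2(\Pi)}$, and it satisfies $d_2\ge2d_{\rm TV}$. We write $\tau_2(\epsilon;\mu)$ and $\tau_{\rm TV}(\epsilon;\mu)$ for the first $k$ at which $\mu P^k$ is within $\epsilon$ of $\Pi$ in the respective distance. A distribution $\mu$ is $\beta$-*warm* if $\mu\le\beta\Pi$.

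### 2.2 The HMC chain

At a state $x$, HMC draws $p\sim\mathcal N(0,I_d)$, sets $(q_0,p_0)=(x,p)$, and performs $K$ updates
$$q_{j+1}=q_j+\eta p_j-\tfrac{\eta^2}2\nabla f(q_j),\qquad p_{j+1}=p_j-\tfrac\eta2\big(\nabla f(q_j)+\nabla f(q_{j+1})\big).$$
It accepts $q_K$ with probability $\min\{1,e^{-\Delta}\}$, where $\Delta=H(q_K,p_K)-H(x,p)$ and $H(q,p)=f(q)+|p|^2/2$. The $\zeta$-lazy version skips the iteration with probability $\zeta$. These chains are reversible with respect to $\Pi$. We write $T=K\eta$ for the integration time.

Expressing $p_j$ and $p_{j+1}$ through $q_{j+1}-q_j$ gives the standard identity
$$\Delta=\sum_{j=0}^{K-1}\Big[f(q_{j+1})-f(q_j)-\tfrac12\langle q_{j+1}-q_j,\nabla f(q_j)+\nabla f(q_{j+1})\rangle\Big]+\frac{\eta^2}8\big(|\nabla f(q_K)|^2-|\nabla f(q_0)|^2\big).\tag{2}$$

**Gaussian targets:** For $f(x)=\lambda|x|^2/2$ the square brackets vanish, and
$$q_j=a_jx+b_jp,\qquad \Delta=\frac{\eta^2\lambda^2}8\big(|q_K|^2-|x|^2\big).\tag{3}$$
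Here $b_0=0$, $b_1=\eta$ and $b_{j+1}=(2-\eta^2\lambda)b_j-b_{j-1}$. If $\eta^2\lambda\ge4$, then $|b_j|\ge j\eta$. Otherwise
$$a_j=\cos j\phi,\qquad b_j=\frac{\eta\sin j\phi}{\sin\phi},\qquad\phi=2\arcsin\frac{\eta\sqrt\lambda}2,\tag{4}$$
and in particular $|b_j|\le j\eta$.

## 3 Main results

### 3.1 Assumptions on the target distribution

We rescale so that the smoothness constant is one and the mode is the origin. For $\gamma\in[1,\infty]$, let $\mathcal F_\gamma$ be the set of $C^2$ functions with $f(0)=0$, $\nabla f(0)=0$ and
$$\kappa^{-1}I\preceq\nabla^2f(x)\preceq I,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\gamma|x-y|\quad\text{for all }x\ne y.$$
In the notation of Chen et al. (2020), $\gamma=L_{\rm H}/L^{3/2}$, and their main case is $\gamma=O(1)$. Taking $\gamma=\infty$ drops the Lipschitz condition. Throughout, $d$ exceeds a universal constant and $32\le\kappa\le d^4$.

The feasible start is $\mu_\dagger=\mathcal N(0,I_d)$. It is $\kappa^{d/2}$-warm because $|x|^2/(2\kappa)\le f(x)\le|x|^2/2$. For given $(K,\eta)$, we study three worst-case gradient counts:
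$$\mathcal C_{\rm feas}=K\sup_f\tau_2(\tfrac12;\mu_\dagger),\qquad\mathcal C_{\rm mode}=K\sup_f\tau_{\rm TV}(\tfrac14;\delta_0),\qquad\mathcal C_{\rm cold}=K\sup_{f,\mu}\tau_{\rm TV}(\tfrac14;\mu).$$
Here $f$ ranges over $\mathcal F_\gamma$ and $\mu$ over $\kappa^d$-warm distributions. Our lower bounds hold for every laziness $\zeta\in[0,1)$, and our upper bounds are for $\zeta=1/2$.

### 3.2 Tight bounds for at most $\sqrt d$ leapfrog steps

Define
$$\Gamma(K)=\min\{K,(\gamma K)^{2/3}\},\qquad G(K)=\frac{\kappa d\,\Gamma(K)}K=\kappa d\,\min\Big\{1,\Big(\frac{\gamma^2}K\Big)^{1/3}\Big\}.$$

**Theorem 1.** *The following hold for every step size $\eta>0$.*

*(a) If $K\le\sqrt d$, then $\mathcal C_{\rm feas}$, $\mathcal C_{\rm mode}$ and $\mathcal C_{\rm cold}$ are all at least $c\,G(K)/\log^3d$.*

*(b) If $K\le d^5$, then $\mathcal C_{\rm feas}\ge c\,Kd/\log d$.*

See Section 4.3 for the proof. Both parts are attained when $K\le\sqrt d$.

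**Theorem 2.** *There is a universal $c_0>0$ with the following property. Let $K\le\sqrt d$ and $\eta^2=c_0/(100\,\Gamma(K)\,d\log d)$. Let $f\in\mathcal F_\gamma$ and $\epsilon\in[e^{-d},1/2]$, and let $\mu$ be $\delta_0$ or any $\kappa^d$-warm distribution. Then*
$$K\tau_{\rm TV}(\epsilon;\mu)\le C\,G(K)\log d\,\log\frac d\epsilon,\qquad K\tau_2(\epsilon;\mu_\dagger)\le C\,Kd\log\kappa+C\,G(K)\log d\,\log\frac d\epsilon.$$

See Section 4.4 for the proof.

**Sublinear convergence:** The answer to the second question of Chen et al. (2020) depends on the distance. In $\mathcal L_2$ it is negative up to a logarithm, by Theorem 1(b). The reason is elementary: this distance detects the exponentially small probability that the chain has never moved. In total variation it is positive, since $\gamma=1$ and $K=\lfloor\sqrt d\rfloor$ give $\widetilde O(\kappa d^{5/6})$ gradients.

### 3.3 The minimax cost from the feasible start

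**Corollary 3.** *Let $M=\min\{\kappa,\gamma^{1/2}\kappa^{3/4}\}$ and suppose $M\le\sqrt d$. Then for the $\frac12$-lazy chain,*
$$\frac{c\,dM}{\log^3d}\;\le\;\inf_{K,\eta}\ \mathcal C_{\rm feas}\;\le\;C\,dM\log^2d.$$
*In particular, the minimax cost is $\widetilde\Theta(d\kappa^{3/4})$ when $\gamma=1$ and $\kappa\le d^{2/3}$.*

See Section 4.5 for the proof.

**MALA vs HMC:** For $\gamma=1$, the optimum is reached at $K\approx\kappa^{3/4}$ and $\eta^2\approx1/(d\sqrt\kappa)$. This is the tuning that Chen et al. (2020) proposed for small $\kappa$. Within the range of the corollary, HMC improves on MALA exactly when $\gamma\ll\sqrt\kappa$, up to logarithms.

### 3.4 Lower bounds for any number of leapfrog steps

**Theorem 4.** *The following hold for every $K\ge1$ and $\eta>0$.*

*(a) All three costs are at least $c\,\kappa d^{2/3}/\log^3d$. This remains true if the Hessian is required to be $1$-Lipschitz in Frobenius norm.*

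*(b) If $\gamma=\infty$, then $\mathcal C_{\rm feas}$ and $\mathcal C_{\rm cold}$ are at least*
$$\frac{c\,\kappa}{\log^4d}\,\max\big\{d^{4/5},\ d\min\{1,K\eta\}^4\big\}.$$

See Section 4.3 for the proof. Part (a) covers the class on which HMC costs $d^{1/4}$ from a warm start, so the cold-start exponent on that class exceeds $1/2$. By part (b), the common tuning $K\eta\asymp1$ gains nothing over MALA in the worst case when the Hessian is merely bounded.

## 4 Proofs

### 4.1 Traps and Gaussian obstructions

Call a set $S$ a *trap* for $f$ if $\mu_\dagger(S)\ge e^{-d/100}$, $\Pi(S)\le e^{-d/25}$, and the acceptance probability at every $x\in S$ is at most $d^{-6}$.

A chain started in a trap stays put for $k\le d^6/2$ iterations with probability at least $1/2$. During that time its total variation error exceeds $1/4$. The distribution $\mu_\dagger(\cdot\mid S)$ is $\kappa^d$-warm, and Cauchy–Schwarz gives
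$$1+d_2(\mu_\dagger P^k,\Pi)^2\ge\frac{\mu_\dagger P^k(S)^2}{\Pi(S)}\ge\frac14e^{d/50}.\tag{5}$$
A trap therefore forces $\mathcal C_{\rm cold},\mathcal C_{\rm feas}\ge Kd^6/2\ge\kappa d$. If it contains the mode, the same holds for $\mathcal C_{\rm mode}$.

The next lemma collects what Gaussian targets give. Parts (a) and (b) are mixing-time versions of observations in Lee et al. (2021), and the resonance behind (a) goes back to Mackenzie (1989).

**Lemma 5.** *The following bounds are witnessed by Gaussian targets.*

*(a) If $\eta\ge4$ or $T\ge5$, all three costs are at least $Kd^6/2$.*

*(b) Otherwise, all three costs are at least $\kappa/(16K\eta^2)$.*

*(c) If $K\le d^5$, then $\mathcal C_{\rm feas}\ge cKd/\log d$.*

See Appendix A.1 for the proof.

For the constructions that follow, assume $\eta<4$ and $T<5$, and let $a_j,b_j,\phi$ refer to $\lambda=1/16$. Then $\eta/4\le\phi\le\pi\eta/12$, so $K\phi\le5\pi/12$. Since $b_j-b_{j-1}=\eta\cos((j-\frac12)\phi)/\cos(\phi/2)$, we get
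$$\eta/4\le b_j-b_{j-1}\le\eta\qquad(1\le j\le K).\tag{6}$$

We build our instances on $n$ coordinates. The remaining coordinates serve to make $\Pi(S)$ small.

**Lemma 6.** *Let $n\le d/2$. Let $g:\mathbb R^n\to\mathbb R$ be smooth, vanish near $0$, and satisfy $\|\nabla^2g\|\le1/32$. Let $S_0\subset\mathbb R^n$ have standard Gaussian measure at least $e^{-d/200}$. Suppose that from each $x\in S_0$, the energy error for $|x|^2/32+g(x)$ is at least $10\log d$ with probability at least $1-2d^{-8}$. Then*
$$f(x,y)=\frac{|x|^2+|y|^2}{32}+g(x)$$
*belongs to $\mathcal F_\infty$ and has the trap $S_0\times\{y\in\mathbb R^{d-n}:|y|^2\le2(d-n)\}$.*

See Appendix A.2 for the proof.

### 4.2 The staircase

Near the mode, the distance of the $j$-th leapfrog iterate from the origin is almost deterministic. It grows by about $\eta\sqrt n$ per step and fluctuates by about $j\eta$. Nearly $\sqrt n$ iterates therefore land in disjoint spherical shells.

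We raise the potential between these shells and keep the perturbation flat on them. The integrator feels no extra force, but the Metropolis filter charges for the whole climb. This is in the spirit of fooling functions for quadrature (Traub et al., 1988), with concentration of measure fixing the nodes.

**Lemma 7.** *Let $K_*=\min\{K,\sqrt d\}$. For a large enough universal $C_1$, there is a potential with a trap containing the mode in each of the following cases.*

*(a) If $\eta^2d\,\Gamma(K_*)\ge C_1\log^3d$, the potential can be taken in $\mathcal F_\gamma$.*

*(b) If $\eta^3d\,K_*^2\ge C_1\log^4d$, it can be taken in $\mathcal F_1$, with Hessian $1$-Lipschitz in Frobenius norm.*

**Proof.** Set
$$n=\Big\lfloor\frac d{200\log d}\Big\rfloor,\quad u=4\sqrt{\log d},\quad\ell=\eta\sqrt n,\quad J=\min\Big\{K,\Big\lfloor\frac{\sqrt n}{32u}\Big\rfloor\Big\},\quad r_j=b_j\sqrt n.$$
By (6), $r_{j+1}-r_j\ge\ell/4$. Fix a smooth function $\sigma$ that equals $0$ on $(-\infty,1/16]$ and $1$ on $[3/16,\infty)$. Define
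$$g(x)=\psi(|x|),\qquad\psi(r)=\sum_{j=0}^{J-1}A_j\,\sigma\Big(\frac{r-r_j}\ell\Big).$$
For a small constant $c_1\le1/5$, take $A_j=c_1\min\{\ell^2,\gamma\ell^3\}$ in case (a), and $A_j=c_1(j+1)\eta\ell^2$ in case (b). In both cases $A_j\le5c_1\ell^2$. Since $J\ge cK_*/\log d$ and $\ell^2\ge c\eta^2d/\log d$, either hypothesis gives
$$\sum_{j<J}A_j\ge10\log d.\tag{7}$$

*Regularity.* The $j$-th summand varies only for $r\in[r_j+\ell/16,\,r_{j+1}-\ell/16]$, and these intervals are disjoint. On the $j$-th interval, $r\ge(j+1)\ell/16$ and $|\psi^{(k)}|\le CA_j\ell^{-k}$ for $k=1,2,3$. With $e=x/|x|$,
$$\nabla^2g=\psi''ee^\top+\frac{\psi'}r(I-ee^\top).$$
Hence $\|\nabla^2g\|\le CA_j/\ell^2\le1/32$ for small $c_1$.

The derivative of this matrix along a unit vector has operator norm at most
$$|\psi'''|+C\big(|\psi''|/r+|\psi'|/r^2\big)\le CA_j/\ell^3,$$
which is at most $\gamma$ in case (a). Its Frobenius norm is at most
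$$|\psi'''|+C\sqrt n\big(|\psi''|/r+|\psi'|/r^2\big)\le\frac{CA_j\sqrt n}{(j+1)\ell^3},$$
which is at most $1$ in case (b).

*The trajectory.* Let $S_0=\{|x|\le\ell/32\}$ and $x\in S_0$. By (1), $\big||p|-\sqrt n\big|\le u$ with probability at least $1-2d^{-8}$. On this event the unperturbed iterates $\bar q_j=a_jx+b_jp$ satisfy
$$\big||\bar q_j|-r_j\big|\le\frac\ell{32}+j\eta u\le\frac\ell{16}\quad(j\le J),\qquad|\bar q_j|\ge b_J|p|-|x|\ge r_J-\frac\ell{16}\quad(J\le j\le K).$$
So $\nabla g(\bar q_j)=0$ for all $j\le K$. By induction, the leapfrog positions and momenta are the same with and without $g$.

The energy error is thus the Gaussian error (3) plus $g(\bar q_K)-g(x)=\sum_jA_j$. The Gaussian error is nonnegative because $|\bar q_K|\ge3\ell/16\ge|x|$. By (7), the total is at least $10\log d$.

*The mass of $S_0$.* Inequality (7) implies $J\ell^2\ge1$, so $\ell\ge d^{-1/4}$. Hence $S_0$ contains the centered cube of half-width $d^{-3/4}/32$, whose Gaussian measure is at least $d^{-n}\ge e^{-d/200}$. Lemma 6 completes the proof. ∎

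After about $\sqrt d$ steps the shells overlap and the staircase stops growing. A second construction applies to such long trajectories.

**Lemma 8.** *If $K>\sqrt d$, $T<5$ and $\eta T^5d\ge\log^4d$, then some $f\in\mathcal F_\infty$ has a trap.*

See Appendix A.3 for the proof.

### 4.3 Proofs of Theorems 1 and 4

Theorem 1(b) is Lemma 5(c). Every other claimed bound is at most $\kappa d$. We may therefore assume that $\eta<4$, that $T<5$, and that the hypotheses of the relevant trap lemmas fail. By Lemma 5(b), the costs are then at least
$$\frac\kappa{16K\eta^2}=\frac\kappa{16T\eta}.\tag{8}$$

**Theorem 1(a):** The failure of the hypothesis of Lemma 7(a) means that $\eta^{-2}\ge c\,d\,\Gamma(K)/\log^3d$. Substitute this in (8).

**Theorem 4(a):** Lemma 7(b) leaves $\eta^{-3}\ge c\,dK_*^2/\log^4d$. If $K\le\sqrt d$, then (8) is at least $c\kappa d^{2/3}K^{1/3}/\log^3d$. If $K>\sqrt d$, it is at least $\kappa/(80\eta)\ge c\kappa d^{2/3}/\log^3d$.

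**Theorem 4(b):** For $K\le\sqrt d$, use Theorem 1(a). For $K>\sqrt d$, Lemmas 7(a) and 8 leave
$$\eta^2\le Cd^{-3/2}\log^3d\qquad\text{and}\qquad\eta T^5\le d^{-1}\log^4d.$$
The second inequality gives $1/(T\eta)\ge dT^4/\log^4d$. Together they give $(T\eta)^5=\eta T^5\cdot\eta^4\le Cd^{-4}\log^{10}d$. Substitute both bounds in (8). ∎

### 4.4 Proof of Theorem 2

Fix $K$ and $\eta$ as in the theorem, and put
$$D=100\,d\log d,\qquad\Omega=\{f\le D\},\qquad N=\kappa/T^2,\qquad\beta=d^{4d},\qquad s=d^{-49d}.$$
Since $1\le\Gamma(K)\le K\le\sqrt d$, we have $1/d\le T\le\sqrt{c_0}$. Also $32\le N\le d^6$ and $KN\asymp G(K)\log d$. Let $Q$ be the proposal kernel, so that $Q_x$ is the law of $q_K(x,p)$.

**Lemma 9.** *For small enough $c_0$, the following hold.*

*(a) $\Pi(\Omega^c)\le s$ and $\mathbb P(|p|^2>2D)\le s$. If $x\in\Omega$ and $|p|^2\le2D$, then $|\Delta|\le1/10$. In particular, a proposal from $\Omega$ is accepted with probability at least $7/8$.*

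*(b) The map $p\mapsto q_K(x,p)$ is a diffeomorphism with $(2/T)$-Lipschitz inverse, and $|q_K(x,p)-q_K(y,p)|\le e^{-1/(8N)}|x-y|$.*

*(c) If $|x-y|\le T/8$, then $d_{\rm TV}(Q_x,Q_y)\le1/4$.*

*(d) If $|x-y|\le d^{-3}$ and $0\le h\le\beta$, then $Qh(x)\le e^{2N}Qh(y)+\beta s$.*

See Appendix B.1 for the proof. The conductance-profile method turns (a) and (c) into a mixing bound.

**Lemma 10.** *If $\mu$ is $\beta'$-warm with $\beta'\le2\beta$, and $\epsilon\in[e^{-2d},1/2]$, then $\tau_2(\epsilon;\mu)\le C\log\beta'+CN\log(d/\epsilon)$.*

See Appendix B.2 for the proof. Taking $\beta'=\kappa^{d/2}$ proves the $\mathcal L_2$ claim. In total variation, the next lemma removes the term $\log\beta'$.

**Lemma 11.** *Let $\mu$ be $\beta$-warm, $\epsilon\in[e^{-2d},1/2]$ and $k=4\lceil50N\log(d/\epsilon)\rceil$. Then $\mu P^k$ is within total variation $\epsilon$ of a $\min\{e^{Ck},2\beta\}$-warm distribution.*

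See Appendix B.3 for the proof. Apply Lemma 11 and then Lemma 10, each with accuracy $\epsilon/4$. Every $\beta$-warm start is then within $\epsilon/2$ of $\Pi$ after $CN\log(d/\epsilon)$ iterations. This covers $\kappa^d$-warm starts, because $\kappa^d\le\beta$.

From the mode, the chain moves within $C\log(1/\epsilon)$ iterations except with probability $\epsilon/2$. Its landing point $y$ is independent of the waiting time. For a proposal from the mode, $|p|^2/2+\Delta\ge f(y)$. By Lemma 9(a,b) and a change of variables, the density of the landing point is therefore at most
$$\tfrac87(2\pi)^{-d/2}(2/T)^de^{-f(y)}.$$
Since $\int e^{-f}\le(2\pi\kappa)^{d/2}$, its law has warmness at most $\frac87(2\sqrt\kappa/T)^d\le\beta$. The previous case now applies. ∎

### 4.5 Proof of Corollary 3

If $K<M$, then $K\le\sqrt d$ and $K\le\gamma^{1/2}\kappa^{3/4}$. So $G(K)\ge dM$, and Theorem 1(a) applies. If $M\le K\le d^5$, Theorem 1(b) applies. If $K>d^5$, one iteration already costs more than $dM$, and the target $\mathcal N(0,16I_d)$ requires at least one.

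For the upper bound, use Theorem 2 with $K=1$ if $M=\kappa$, and with $K=\lfloor M\rfloor$ otherwise. ∎

## 5 Discussion

The analysis of Chen et al. (2020) requires $\eta^2\lesssim1/((\gamma K)^{2/3}d)$ to control rejections. For $\gamma^2\le K\le\sqrt d$, we have shown that this condition is necessary from a cold start, up to logarithms. No tuning improves the resulting rate $d\kappa^{3/4}$ when $\gamma=1$ and $\kappa\le d^{2/3}$.

Our bounds do not match for $K>\sqrt d$. Up to logarithms, they place $\inf_{K,\eta}\mathcal C_{\rm cold}$ between $\kappa d^{2/3}$ and $\kappa d^{5/6}$ for $\gamma=1$, and between $\kappa d^{4/5}$ and $\kappa d$ for $\gamma=\infty$. Our non-Gaussian traps have small $\mu_\dagger$-mass, so they do not determine the total variation cost from $\mu_\dagger$ itself.

As in Lee et al. (2021), the hard target depends on $(K,\eta)$. We make no claim about randomized or adaptive step sizes, or about samplers with an unadjusted warm-up.

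## Appendix A. Proofs of Lemmas 5, 6 and 8

We first record a bound for $\lambda=1/16$, $\eta<4$ and $T<5$. Here $0<a_K\le1$, and $\sin\phi\le\eta/4$ gives $1-a_K^2\le b_K^2/16$. Thus for $y,p\in\mathbb R^k$ with $|y|^2\le2k$ and $|p|^2\ge5k/8$,
$$|a_Ky+b_Kp|^2-|y|^2\ge\tfrac12b_K^2k+2a_Kb_K\langle y,p\rangle.\tag{9}$$

### A.1 Proof of Lemma 5

**Part (a):** Suppose $\eta\ge4$. Take $\lambda=1/4$ and $S=\{|x|^2\le2d\}$. By (1), $\mu_\dagger(S)\ge1/2$ and $\Pi(S)\le e^{-d/25}$. We have $|b_K|\ge4$, so $|q_K|\ge4|p_\perp|$, where $p_\perp$ is the part of $p$ orthogonal to $x$. With probability $1-e^{-cd}$ this gives $|q_K|^2\ge8d$, and then (3) gives $\Delta\ge3d/4$. So $S$ is a trap containing the mode.

Now suppose $\eta<4$ and $T\ge5$, so that $K\ge2$. Let $\phi_1<\pi/2$ be the angle (4) for $\lambda=1/8$. Let $k$ be the least integer with $k\pi/K\ge\phi_1$; then $1\le k\le K-1$. Take
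$$\lambda=4\eta^{-2}\sin^2\frac{k\pi}{2K}\ge\frac18.$$
If $k=1$, then $\lambda\le\pi^2/T^2<1/2$. If $k\ge2$, then $k\pi/K<2\phi_1$, which again gives $\lambda\le1/2$.

For this $\lambda$ we have $q_K=\pm x$, so the norm of the state never changes. The ball $\{|x|^2\le3d/2\}$ has mass near one under $\delta_0$ and $\mu_\dagger$, and near zero under $\Pi$. All three costs are therefore infinite.

**Part (b):** Take $\lambda=1/\kappa$. By (3), only proposals that increase the norm can be rejected. Hence the chain satisfies
$$\mathbb E|X_{k+1}|^2\le\mathbb E|X_k|^2+T^2d.$$
From $\delta_0$ or $\mu_\dagger$, this gives $\mathbb E|X_k|^2\le\kappa d/8$ for $k\le\kappa/(16T^2)$. The event $|X_k|^2\ge\kappa d/2$ then has probability at most $1/4$, whereas its $\Pi$-probability exceeds $3/4$.

**Part (c):** By (a) and (b), we may assume $\eta<4$ and $d^{-1/2}\le T<5$. Then $\eta^2\ge d^{-11}$. Take $\lambda=1/16$ and $S=\{|x|^2\le2d\}$, which meets both mass conditions of a trap.

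With probability at least $1/3$, we have $|p|^2\ge5d/8$ and $\langle x,p\rangle\ge0$. For $x\in S$, (3), (6) and (9) then give $\Delta\ge c\eta^2T^2d\ge cd^{-11}$. So the chain stays put with probability at least $d^{-12}$ at each point of $S$. The first inequality in (5) gives $1+d_2^2\ge e^{d/50}d^{-24k}$ after $k$ iterations, whence $\tau_2\ge cd/\log d$. ∎

### A.2 Proof of Lemma 6

The Hessian of $f$ has eigenvalues in $[1/32,3/32]$, so $f\in\mathcal F_\infty$. Put $k=d-n\ge d/2$. The $y$-marginal of $\Pi$ is $\mathcal N(0,16I_k)$. By (1), the proposed set has $\Pi$-mass at most $e^{-d/10}$ and $\mu_\dagger$-mass at least $\frac12e^{-d/200}$.

The two blocks evolve separately and their energy errors add. In the $y$-block, write $\langle y,p\rangle=|y|Z$ with $Z$ standard normal. Except with probability $2d^{-8}+e^{-cd}$, we have $|Z|\le4\sqrt{\log d}$ and $|p|^2\ge5k/8$. Minimizing over $b_K$ shows that the right side of (9) is then at least $-4Z^2$. By (3), this block contributes at least $-\log d$.

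The acceptance probability is thus at most $d^{-9}+4d^{-8}+e^{-cd}\le d^{-6}$. ∎

### A.3 Proof of Lemma 8

The mechanism is borrowed from the klystron (Varian and Varian, 1939). Each coordinate falls toward the mode through two rippled regions, whose wavelength is one leapfrog step. The first region bunches the phases of the iterates, and the second feeds energy to the bunch. The gain is of second order, so we use enough coordinates to average out the first-order fluctuations.

**Step 1: Construction.** Since $\eta<T/\sqrt d$, the hypothesis gives $T\ge d^{-1/12}$, and hence $KT^2\ge d^{1/3}$. Set
$$n=4\lceil T^{-4}\log^2d\rceil,\qquad R^2=\frac d{400n},\qquad\ell=\eta TR,\qquad\xi=\frac{\log d}{R\ell}.$$
Then $n\le Cd^{1/3}\log^2d$. Also $R\ell\asymp\eta T^5d/\log^2d$, so $\xi\le C/\log d$.

For $q\in[0,R]$, let $\theta(q)=\phi^{-1}\arccos(q/R)$. This is the number of steps taken to fall from rest at $R$ to $q$. Wherever $\theta\in[K/20,6K/5]$,
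$$-\theta'=\frac1{\phi R\sin(\phi\theta)}\asymp\frac1\ell,\qquad|\theta''|\le\frac C{K\ell^2}.\tag{10}$$

Fix smooth nonzero functions $\chi_1,\chi_2\ge0$ supported in $[1/5,2/5]$ and $[3/5,4/5]$ respectively. For $\alpha\in\{0,\pi/2,\pi,3\pi/2\}$, define $g_\alpha$ by $g_\alpha(0)=0$ and
$$g_\alpha'=\nu\ell\big[\chi_1(\theta/K)\sin(2\pi\theta+\alpha)-\chi_2(\theta/K)\cos(2\pi\theta+\alpha)\big]$$
on $[0,R]$, with $g'_\alpha=0$ elsewhere. The small constant $\nu\le1$ is fixed at the end of Step 3. Until then, no constant depends on it. By (10),
$$|g_\alpha'|\le C\nu\ell,\qquad|g_\alpha''|\le C\nu,\qquad|g_\alpha'''|\le C\nu/\ell.\tag{11}$$
Write $\delta=\nu T^2$ and $B=\nu K\ell^2$.

**Step 2: Expansion of the energy error.** Run the leapfrog for $q^2/32+g_\alpha(q)$ from $(R,p)$, where $|p|\le5\sqrt{\log d}$. By (4), the unperturbed iterates are $\bar q_j=\rho\cos(j\phi-\phi_0)$, with
$$0\le\rho-R\le C\xi\ell,\qquad|\phi_0|\le C\sqrt{\log d}/R\le K\phi/10.$$
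The last inequality uses $(RT)^2=KR\ell$.

Put $t_j=(j\phi-\phi_0)/(K\phi)\in[-1/10,11/10]$. If $t_j<1/10$, then $\bar q_j$ lies above the support of $g_\alpha'$. Otherwise (10) gives
$$\theta(\bar q_j)=j-\phi_0/\phi+O(\xi).\tag{12}$$
The quantity $v_j=(\bar q_{j-1}-\bar q_{j+1})/2=\rho\sin\phi\,\sin(K\phi t_j)$ is $O(\ell)$, and it is at least $c\ell$ when $t_j\ge1/10$.

The deviation $z_j=q_j-\bar q_j$ obeys $z_{j+1}=2z_j\cos\phi-z_{j-1}-\eta^2g'_\alpha(q_j)$ with $z_0=z_1=0$. Solving this recursion and using (6) and (11),
$$z_j=-\eta\sum_{0<i<j}b_{j-i}\,g_\alpha'(q_i),\qquad|z_j|\le C\delta\ell,\qquad|z_{j+1}-z_j|\le C\delta\ell/K.\tag{13}$$
In particular $\theta(q_K)\ge0.9K-C$, so $g_\alpha$ vanishes near $q_K$.

In (2), the quadratic part of the potential cancels inside the square brackets. The last term is $O(\eta^2R^2T^2)=O(\ell^2)$. Regrouping the sum gives
$$\Delta=-g_\alpha(R)+\sum_{0<j<K}v_j\,g_\alpha'(q_j)+O(\ell^2).$$
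By (11) and (13), $g_\alpha'(q_j)=g_\alpha'(\bar q_j)+g_\alpha''(\bar q_j)z_j+O(\nu\delta^2\ell)$. Replacing $q_i$ by $\bar q_i$ in the formula for $z_j$ changes it by $O(\delta^2\ell)$. Therefore
$$\Delta=\Delta_1+\Delta_2+O(\delta^2B+\ell^2),$$
where
$$\Delta_1=-g_\alpha(R)+\sum_jv_j\,g_\alpha'(\bar q_j),\qquad\Delta_2=-\eta\sum_{i<j}b_{j-i}\,v_j\,g_\alpha''(\bar q_j)\,g_\alpha'(\bar q_i).$$
The support of $g'_\alpha$ has length $O(K\ell)$, so the same estimates give $|\Delta|\le C(B+\ell^2)$.

**Step 3: Averaging over $\alpha$.** Keep $p$ fixed. The term $\Delta_1$ is linear in $(\cos\alpha,\sin\alpha)$, so it averages to zero.

In $\Delta_2$, only indices with $t_i,t_j\ge1/10$ contribute. With $\alpha'=\alpha-2\pi\phi_0/\phi$, equation (12) gives
$$g_\alpha'(\bar q_i)=\nu\ell\big[\chi_1(t_i)\sin\alpha'-\chi_2(t_i)\cos\alpha'+O(\xi)\big],$$
$$g_\alpha''(\bar q_j)=2\pi\nu\ell\,\theta'(\bar q_j)\big[\chi_1(t_j)\cos\alpha'+\chi_2(t_j)\sin\alpha'+O(\xi+1/K)\big].$$
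We have $\chi_2(t_i)\chi_1(t_j)=0$ for $i<j$, and $\theta'<0$. So the average of $\Delta_2$ is
$$\pi\nu^2\ell^2\eta\sum_{i<j}b_{j-i}\,v_j\,|\theta'(\bar q_j)|\,\chi_1(t_i)\chi_2(t_j)+O\big(\delta B(\xi+1/K)\big).$$
Every summand is nonnegative. At least $cK^2$ of them exceed $cT$, because $b_{j-i}\ge T/20$ whenever $t_j-t_i\ge1/5$. The main term is thus at least $c\delta B$, and the average of $\Delta$ is at least
$$\delta B\Big(c-C\delta-C\xi-\frac CK-\frac C{\nu^2KT^2}\Big).$$
Now fix $\nu$ so small that $|g_\alpha''|\le1/32$ and $C\delta\le c/2$. For large $d$, the average of $\Delta$ is then at least $c\delta B/4$, and $|\Delta|\le CB$.

**Step 4: Many coordinates.** Let $g(x)=\sum_{i=1}^ng_{\alpha_i}(x_i)$, using each value of $\alpha$ exactly $n/4$ times. Start at $(R,\dots,R)$ and condition on $\max_i|p_i|\le5\sqrt{\log d}$, an event of probability at least $1-d^{-8}$.

The $p_i$ remain independent and identically distributed, so the total energy error has mean at least $cn\delta B$. By Hoeffding's inequality, it exceeds half of this value except with probability $e^{-cn\delta^2}\le e^{-c\log^2d}\le d^{-8}$. Moreover, $n\delta B\asymp\eta T^5d\ge\log^4d$.

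In each coordinate, the $K$-step leapfrog map fixes the origin and is $e^{CT}$-Lipschitz. Moving the start within the cube $S_0=[R-d^{-2},R+d^{-2}]^n$ therefore changes the total error by at most $CnRd^{-2}\le1$. This cube has Gaussian measure at least $(d^{-3}e^{-R^2})^n\ge e^{-d/200}$. Lemma 6 completes the proof. ∎

## Appendix B. Proofs of Lemmas 9, 10 and 11

### B.1 Proof of Lemma 9

The tools in this proof are known, and we adapt them to cover every $\gamma\le\infty$. Localization to energy sublevel sets appears in Bou-Rabee and Oberdörster (2024) and Bou-Rabee (2026). The contraction follows Chen and Vempala (2019) and Bou-Rabee and Eberle (2023). The change of momentum is from the latter paper; see also Chen, Gatmiry and Jiang (2023).

The Hessian has modulus of continuity $\omega(r)=\min\{1,\gamma r\}$. With $\ell=\eta\sqrt D$, the choice of $\eta$ gives
$$T\le\ell\le\sqrt{c_0},\qquad K\ell^2\omega(\ell)\le c_0.\tag{14}$$
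The iterates satisfy $q_j=x+j\eta p-\sum_{i<j}w_{ij}\nabla f(q_i)$, where $w_{0j}=\eta^2j/2$ and $w_{ij}=\eta^2(j-i)$ for $i\ge1$. These weights sum to $(j\eta)^2/2$. Hence, for vectors or matrices, if $z_j=e_j-\sum_{i<j}w_{ij}M_iz_i$ with $\|M_i\|\le1$, then
$$\max_j|z_j|\le2\max_j|e_j|,\qquad\max_j|z_j-e_j|\le T^2\max_j|e_j|.\tag{15}$$

**Part (a):** Convexity gives $f(x/2)\le f(x)/2$, so $\mathbb E_\Pi e^{f/2}\le2^d$. Markov's inequality gives $\Pi(\Omega^c)\le2^de^{-D/2}\le s$. The momentum bound is the special case $f=|x|^2/2$.

For $x\in\Omega$, we have $|\nabla f(x)|^2\le2f(x)\le2D$. If also $|p|^2\le2D$, then (15) gives $|q_j-x|\le CT\sqrt D$. It follows that $|\nabla f(q_j)|\le C\sqrt D$ and $|q_{j+1}-q_j|\le C\ell$.

Each bracket in (2) vanishes for quadratics, so Taylor's theorem bounds it by $C\ell^2\omega(\ell)$. The last term of (2) is $O(\ell^2)$. By (14), $|\Delta|\le Cc_0$.

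**Part (b):** By (15), the Jacobians $J_j=\partial q_j/\partial p$ satisfy $\|J_j-j\eta I\|\le T^3$. This proves the first claim.

Let $z_j=q_j(x,p)-q_j(y,p)$. It solves the recursion above with $e_j=z_0$ and symmetric matrices $\kappa^{-1}I\preceq M_i\preceq I$. Put
$$E=\sum_iw_{iK}\langle z_i,M_iz_i\rangle,\qquad\Sigma=\sum_iw_{iK}|M_iz_i|.$$
Then $|z_j-z_0|\le\Sigma$, and Cauchy–Schwarz gives $\Sigma^2\le T^2E/2$. Expanding the square,
$$|z_K|^2\le|z_0|^2-2E+3\Sigma^2\le|z_0|^2-E.$$
By (15), $|z_i|^2\ge|z_0|^2/2$, so $E\ge|z_0|^2/(4N)$.

**Parts (c) and (d):** Let $r=|x-y|$, and define $u(p)$ by $q_K(y,p+u(p))=q_K(x,p)$. By (b), $|u|\le2r/T$. By (15), the two trajectories stay within $6r$ of each other. Applying (15) to the difference of their Jacobians bounds that difference by $12T^3\omega(r)$. Hence $\|\nabla u\|\le24T^2\omega(r)\le1/2$.

A change of variables gives
$$Qh(y)=\mathbb E\big[h(q_K(x,p))\,e^{-W(p)}\big],\qquad W=\langle p,u\rangle+\tfrac12|u|^2-\log\det(I+\nabla u).$$
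Gaussian integration by parts gives $\mathbb E\langle p,u\rangle=\mathbb E\operatorname{tr}\nabla u$. Also $|\operatorname{tr}M-\log\det(I+M)|\le d\|M\|^2$ when $\|M\|\le1/2$. Therefore
$$\mathrm{KL}(Q_x\|Q_y)=\mathbb EW\le2r^2/T^2+C\big(\sqrt d\,T^2\omega(r)\big)^2.$$
Since $K\le\sqrt d$, (14) gives $\sqrt d\,T^2\omega(T)\le K\ell^2\omega(\ell)\le c_0$. For $r\le T/8$, the divergence is thus at most $1/8$. Pinsker's inequality proves (c).

For $r\le d^{-3}$ and $|p|^2\le2D$, we have $W\le1+48\,dT^2\omega(r)$. There are two cases.

- If $\Gamma(K)=K$, then $T^2=c_0K/D$, so $48\,dT^2\le T^{-2}\le N$.
- Otherwise $\gamma^2<K$, so $48\,d\,\omega(r)\le1$.

In both cases $W\le2N$, which proves (d). ∎

### B.2 Proof of Lemma 10

We follow Goel et al. (2006) and Chen et al. (2020), keeping an additive error for $\Omega^c$.

We use Lemma 16 of Chen et al. (2020). For a $\kappa^{-1}$-strongly log-concave $\Pi$ and a partition $A_1,A_2,A_3$ of $\mathbb R^d$, it states that
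$$\Pi(A_3)\ge\frac{\operatorname{dist}(A_1,A_2)}{2\sqrt\kappa}\;t\log^{1/2}(1+1/t),\qquad t=\min\{\Pi(A_1),\Pi(A_2)\}.\tag{16}$$

**Flow bound:** Let $\Pi(A)=v\le1/2$, and let $P'$ be the non-lazy kernel. Define
$$A_1=\{x\in A\cap\Omega:P'(x,A^c)<\tfrac14\},\qquad A_2=\{x\in\Omega\setminus A:P'(x,A)<\tfrac14\},$$
and let $A_3$ be the rest of the space. By Lemma 9(a,c), $d_{\rm TV}(P'_x,P'_y)\le1/2$ for $x,y\in\Omega$ with $|x-y|\le T/8$. So $\operatorname{dist}(A_1,A_2)\ge T/8$.

By reversibility, $\int_AP(x,A^c)\,d\Pi\ge(\Pi(A_3)-s)/16$. Either $\Pi(A_3)\ge v/2$, or (16) applies with $t\ge v/2$. In both cases
$$\int_AP(x,A^c)\,d\Pi\ge\Phi(v)\,v-s,\qquad\Phi(v)^2=c\min\{1,\log(1+1/v)/N\}.\tag{17}$$

**Variance decay:** Let $h\le2\beta$ be the current density with respect to $\Pi$, and suppose $V=\operatorname{Var}_\Pi h\ge\epsilon^2$. Write $\mathcal E(h)=\langle h,(I-P)h\rangle_\Pi$ and $v=\min\{1/2,4/V\}$.

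If $V\ge8$, set $\psi=(h-V/4)_+$. Otherwise let $\psi$ be whichever of the positive and negative parts of $h-\operatorname{median}(h)$ has the larger norm. In both cases
$$\mathcal E(\psi)\le\mathcal E(h),\qquad\|\psi\|_{L^2}^2\ge V/2,\qquad\Pi(\psi>0)\le v.$$
Integrating (17) over the level sets of $\psi^2$ and applying Cauchy–Schwarz,
$$\Phi(v)\|\psi\|_{L^2}^2-4\beta^2s\le\tfrac12\iint|\psi(x)^2-\psi(y)^2|\,\Pi(dx)P(x,dy)\le\sqrt{2\mathcal E(\psi)}\,\|\psi\|_{L^2}.$$
The term $4\beta^2s=4d^{-41d}$ is at most half of the first term. Hence $\mathcal E(h)\ge\Phi(v)^2V/16$.

Laziness gives $\operatorname{Var}_\Pi(Ph)\le V-\mathcal E(h)$. So each iteration lowers $\log V$ by at least $c\min\{1,\log(2+V)/N\}$. Initially $V\le\beta'$. The ranges $\log V\ge N$, $1\le\log V<N$ and $\log V<1$ therefore take at most $C\log\beta'$, $CN\log N$ and $CN\log(1/\epsilon)$ iterations respectively. ∎

### B.3 Proof of Lemma 11

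Let $h=d\mu/d\Pi$ and $k_0=k/4$. We first bound $Q^jh$ on $\Omega$ for $k_0\le j\le k$.

The set $\Omega$ has diameter at most $2\sqrt{2\kappa D}\le d^3$. Run $j-1$ unadjusted steps from $x,y\in\Omega$ with shared momenta. By Lemma 9(b), the two copies end within $d^{-3}$ of each other. Lemma 9(d) then gives
$$Q^jh(x)\le e^{2N}Q^jh(y)+\beta s.\tag{18}$$
By Lemma 9(a), a proposal from stationarity has acceptance probability at least $1/2$ outside an event of probability $2s$. So $\Pi Q$ is at most $2\Pi$ plus a measure of mass $2s$. Iterating gives $\int Q^jh\,d\Pi\le2^j(1+2\beta s)$. Averaging (18) over $y\sim\Pi(\cdot\mid\Omega)$ now shows that $Q^jh\le e^{Ck}$ on $\Omega$.

Next, write $P=P_{\rm stay}+P_{\rm acc}$, where the second term accounts for accepted proposals. Both terms are self-adjoint in $L^2(\Pi)$. On nonnegative functions, $P_{\rm stay}\le I$ and $P_{\rm acc}\le Q$.

Expand $P^k=P_++P_-$, where $P_+$ collects the products with at least $k_0$ factors $P_{\rm acc}$. The density of $\mu P^k$ is $P_+h+P_-h$. By the bound above, $P_+h\le2^ke^{Ck}$ on $\Omega$.

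Reversing a product preserves its number of factors $P_{\rm acc}$, so $P_-$ is self-adjoint. Thus $\int P_-h\,d\Pi$ is the probability that the chain started from $\mu$ accepts fewer than $k_0$ proposals. Each state lies outside $\Omega$ with probability at most $\beta s$. Inside $\Omega$, each iteration accepts with probability at least $7/16$. Hoeffding's inequality gives
$$\int P_-h\,d\Pi\le k\beta s+e^{-k_0/4}.$$

The function $\mathbf 1_\Omega P_+h$ is therefore at most $\min\{e^{Ck},\beta\}$, and it carries all but $(k+1)\beta s+e^{-k_0/4}\le\epsilon$ of the mass of $\mu P^k$. Normalizing it proves the lemma. ∎
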